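\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\hv}{\widehat v}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\gap}{\widehat g}
\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\Kr}{\mathcal K}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Eigenvalue gaps of kernel matrices and the cost of multiplicities\\ for conjugate gradient posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
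We prove that sampling splits the multiple eigenvalues of a kernel operator by polynomial amounts. Take $n$ i.i.d.\ points, with density bounded above and below, on a cube or a closed connected manifold of dimension $d$. Take any continuous symmetric kernel whose integral operator gains $b>d+1$ derivatives, and let $\omega<(b-1)/d$. With high probability, all eigenvalues of the normalized kernel matrix of modulus at least $n^{-\omega}$ are simple and $n^{-C}$ apart. For Mat\'ern kernels of any smoothness on the cube, this holds for all $n$ eigenvalues. A version for dot product kernels allows the dimension to grow.

We use the first result to determine what multiplicities cost the conjugate gradient posterior in Gaussian process regression, in exact arithmetic. For priors with $b=2\alpha+d$ and $\alpha>1/2$, put $m_n=n^{d/(2\alpha+d)}$. Order $m_n\log n/\log\log n$ iterations always retain the contraction rate $n^{-\alpha/(2\alpha+d)}$ for truths of matching smoothness, and this order is optimal. Untruncated wavelet priors need exactly order $m_n\sqrt{\log n}$. Under a Weyl law with polynomial remainder there is no logarithmic cost, and we compute the limiting posterior variance.
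\end{abstract}

\section{Introduction}

The spectral theory of kernel matrices in fixed dimension is mostly a theory of concentration. Since the work of Koltchinskii and Gin\'e \cite{KG00}, its aim has been to show that empirical eigenvalues and eigenspaces are close to those of the kernel integral operator. Stankewitz and Wahl \cite{SW26} recently proved relative bounds of this kind that tolerate large multiplicities. In their setting, a multiple population eigenvalue produces a narrow block of empirical eigenvalues.

Concentration does not say whether the eigenvalues inside a block are distinct. Yet this decides whether individual eigenvectors are well defined, and whether Lanczos or conjugate gradient (CG) iterations can find them. For matrices with independent entries, simplicity and polynomial gaps were proved in \cite{TV17,NTV17}. A kernel matrix has only $n$ independent inputs for its $n^2$ entries, and it is close to an operator whose spectrum may be highly degenerate.

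In this paper we prove polynomial gaps for kernel matrices, without any assumption on the gaps or multiplicities of the operator. The proof has two parts. If one of two close eigenvalues moves when a single data point moves, then their near collision is unlikely. On a connected space, an eigenvalue that does not move must have an almost constant eigenvector, and two orthogonal vectors cannot both be almost constant.

The two examples of \cite{SW26} guide the applications. The first is the sphere, whose eigenspaces have unbounded dimension if $d\ge2$. For the heat kernel at times $n^{-2/d+\eps}\le t\le1$, we show that all empirical eigenvalues above any fixed negative power of $n$ are polynomially separated.

The second example is the wavelet prior. It was chosen in \cite{SW26} because the contraction theory of the CG posterior \cite{SS24} requires simple population eigenvalues and uniform moment bounds on the eigenfunctions. A Krylov space contains only one direction from each eigenspace, so concentration alone cannot remove these restrictions. Our gap bound removes them for smoothing kernels. It also yields matching lower bounds on the number of iterations. These show that the effective dimension of the prior does not determine the cost of CG. The multiplicities of the sphere cost no extra factor, those of wavelets cost $\sqrt{\log n}$, and the worst case is $\log n/\log\log n$.

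Section \ref{sec:main} contains the setting and the main results, and Section \ref{sec:ex} treats the two examples. Section \ref{sec:prob} collects probabilistic estimates. The gap bounds are proved in Section \ref{sec:gap}. Section \ref{sec:kry} relates Krylov spaces to the spread of the posterior, and Section \ref{sec:post} proves the results on posteriors.

\section{Spectral separation for kernel matrices}\label{sec:main}

\subsection{Problem setup}

Let $X_1,\dots,X_n$ be i.i.d.\ with law $\PP^X$ on $\X$, and let $k$ be a symmetric kernel. The matrix $K=(k(X_i,X_j)/n)_{i,j\le n}$ has eigenvalues $\hl_1\ge\dots\ge\hl_n$ and orthonormal eigenvectors $\hv_j$. The operator $L_kf=\int k(\cdot,y)f(y)\,\PP^X(dy)$ on $L^2=L^2(\PP^X)$ has non-zero eigenvalues $\lambda_j$, ordered by decreasing modulus, and orthonormal eigenfunctions $\phi_j$.

\begin{assumption}[Design]\label{a:data}
$\X$ is $[0,1]^d$ or a closed connected smooth Riemannian manifold of dimension $d$, and $\PP^X$ has a density with values in $[1/L,L]$.
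\end{assumption}

\begin{assumption}[Smoothing kernel]\label{a:ker}
$k$ is continuous and symmetric. For some $b>d+1$, the Sobolev norm satisfies $\|L_kf\|_{H^b}\le L\|f\|_{L^2}$ for all $f\in L^2$.
\end{assumption}

The kernel need not be positive semidefinite, and it may depend on $n$ if $b$ and $L$ do not. A fixed smooth kernel satisfies Assumption \ref{a:ker} for every $b$. We write $p=b/d$. Lemma \ref{l:weyl} shows that $|\lambda_j|\le Cj^{-p}$.

Our object of study is the smallest gap above the level $n^{-\omega}$,
\[
\gap(\omega)=\min\{\hl_j-\hl_{j+1}:\ |\hl_j|,|\hl_{j+1}|\ge n^{-\omega}\},\qquad 0<\omega\le\infty,
\]
with $\min\emptyset=\infty$. Thus $\gap(\infty)$ is the smallest gap in the entire spectrum.

Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_n$ is the $L^2$ norm of the empirical measure $\PP_n$. We write $\nabla_iK$ for the gradient of $K$ in $X_i$, and $\mathbf 1=(1,\dots,1)^\top$. Constants $c,C>0$ do not depend on $n$ and may change from line to line.

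\subsection{Main results}

\begin{theorem}[Gaps for smoothing kernels]\label{t:gap}
Let Assumptions \ref{a:data} and \ref{a:ker} hold and let $0<\omega<(b-1)/d$. There are $c,C>0$, depending only on $\X,b,L,\omega$, such that
\[
\PP(\gap(\omega)\le\delta)\le Cn^C\delta+C\exp(-n^c)\qquad\text{for all }\delta>0.
\]
\end{theorem}

If $\lambda_j\asymp j^{-p}$, the level $n^{-(b-1)/d}$ corresponds to the index $n^{1-1/b}$. This lies beyond the statistical effective dimension $n^{d/b}$. For the Mat\'ern kernel $k(x,y)=k_0(x-y)$, where
\begin{equation}\label{e:mat}
k_0(x)=\int_{\R^d}e^{i\xi\cdot x}a(\xi)\,d\xi,\qquad a(\xi)=(1+|\xi|^2)^{-\alpha-d/2},
\end{equation}
we need no restriction on the level or on the smoothness.

\begin{theorem}[The entire Mat\'ern spectrum]\label{t:mat}
Let Assumption \ref{a:data} hold with $\X=[0,1]^d$, and let $k$ be given by \eqref{e:mat} with $\alpha>0$. For each $\gamma>0$ there is $C$, depending on $\alpha,\gamma,\PP^X$, such that
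\[
\PP(\gap(\infty)\le\delta)\le Cn^C\delta+Cn^{-\gamma}\qquad\text{for all }\delta>0.
\]
\end{theorem}

\begin{theorem}[Growing dimension]\label{t:hd}
Let $1\le d\le n^L$ and $X_i=Z_i/\sqrt d$, where the coordinates of $Z_i$ are independent with densities at most $Le^{-z^2/L}$. Let
\[
k(x,y)=\sum_{l\ge0}a_l\langle x,y\rangle^l\quad\text{with }0\le a_l\le L^{l+1}/l!,\qquad\text{or}\qquad k(x,y)=|x-y|.
\]
For all finite $\omega,\gamma>0$ there is $C$, depending only on $L,\omega,\gamma$, such that $\PP(\gap(\omega)\le\delta)\le Cn^C\delta+Cn^{-\gamma}$ for all $\delta>0$.
\end{theorem}

For a fixed block of eigenvalues, the limit theorem of \cite{KG00} describes the splitting at scale $n^{-1/2}$ through a Gaussian matrix. It does not cover a growing number of eigenvalues. In growing dimension, the global spectrum of dot product kernel matrices is described in \cite{EK10,CS13}. We know of no earlier polynomial gap bounds in the generality above. We have not optimized the exponent $C$.

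The hypotheses of \cite{SW26} do not imply any such bound. Take the uniform law on $N=\lfloor\sqrt n\rfloor$ points and $k(x,y)=1_{\{x=y\}}$. Their local Weyl law and their relative rank condition both hold. But the non-zero eigenvalues of $K$ are the $N$ cell frequencies, and with high probability these take only $O(n^{1/4}\sqrt{\log n})$ distinct values.

The next two propositions are the two steps of the proof. The first is deterministic and is used for all three theorems.

\begin{proposition}[Collisions]\label{p:col}
Let $K(t)$, $t\in[0,1]$, be symmetric $n\times n$ matrices in which only row and column $i$ depend on $t$. Suppose that $\|K'(t)\|\le M$ and $\|K'(t)-K'(s)\|\le M|t-s|^\beta$, where $0<\beta\le1$. For $0<\eta\le1$, let $T$ be the set of $t$ with the following property: $K(t)$ has two orthonormal eigenvectors whose eigenvalues differ by at most $\delta$, and their span contains a unit vector $v$ with $|v^\top K'(t)v|\ge\eta M$. Then
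\[
\operatorname{Leb}(T)\le C_\beta\, n\,\eta^{-3-3/\beta}\,\delta/M.
\]
\end{proposition}

\begin{proposition}[Transversality]\label{p:tr}
In the setting of Theorem \ref{t:gap}, the following holds with probability at least $1-C\exp(-n^c)$. Every unit eigenvector $v$ of $K$ whose eigenvalue has modulus at least $n^{-\omega}$ satisfies
\[
\max_{i\le n}|v^\top(\nabla_iK)v|\ge n^{-C}\qquad\text{or}\qquad \dist(v,\R\mathbf 1)\le1/2.
\]
\end{proposition}

Reducing a small gap to the spectrum of a minor is the idea of \cite{TV17,NTV17}. Deducing anti-concentration from the motion of eigenvalues goes back to Wegner \cite{Weg81}. Here the motion is not monotone, so an eigenvalue could in principle cross a given level very often. The identity \eqref{e:pol} below rules this out.

\subsection{Conjugate gradient posteriors}

We observe $Y_i=f_0(X_i)+\xi_i$, where the $\xi_i$ are i.i.d.\ $N(0,\sigma^2)$ and independent of the design. The prior is the centered Gaussian process with covariance $k$. Write
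\[
b=2\alpha+d,\qquad m_n=n^{d/(2\alpha+d)},\qquad \eps_n=n^{-\alpha/(2\alpha+d)}.
\]
Then $b>d+1$ means $\alpha>1/2$, and $\eps_n$ is the minimax rate for smoothness $\alpha$.

\begin{assumption}[Prior and truth]\label{a:reg}
$k$ is positive semidefinite with reproducing kernel Hilbert space $\HH$. The function $f_0\in L^2$ is fixed, and for each $n$ there is $g\in\HH$ with $\|f_0-g\|_{L^2}^2+\|g\|_\HH^2/n\le L\eps_n^2$.
\end{assumption}

Put $A=nK+\sigma^2I$ and $k_x=(k(x,X_i))_{i\le n}$. Let $P_m$ be the orthogonal projection onto $\Kr_m=\operatorname{span}(Y,KY,\dots,K^{m-1}Y)$, and let $A_m^+$ be the pseudoinverse of $P_mAP_m$. The CG posterior $\Pi_m$ of \cite{Wen22,SS24} is the Gaussian process with mean and covariance
\[
\bar f_m(x)=k_x^\top A_m^+Y,\qquad k_m(x,y)=k(x,y)-k_x^\top A_m^+k_y .
\]
The exact posterior has $A^{-1}$ in place of $A_m^+$. We work in exact arithmetic and write $V_m=\int k_m(x,x)\,\PP^X(dx)$. For a deterministic sequence $m=m(n)$, we say that $\Pi_m$ \emph{contracts at rate} $\eps_n$ if $\Pi_m(\|f-f_0\|_{L^2}>M_n\eps_n)\to0$ in probability for every $M_n\to\infty$.

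In the discrete example above, $\dim\Kr_m=o(N)$ for every $m$. Hence $V_m\ge1-\dim\Kr_m/N\to1$, however long CG runs. Under our assumptions this cannot happen.

\begin{theorem}[Arbitrary multiplicities]\label{t:gen}\leavevmode
\begin{enumerate}
\item[(i)] Under Assumptions \ref{a:data}--\ref{a:reg}, $\Pi_m$ contracts at rate $\eps_n$ if $m\ge c\,m_n\log n/\log\log n$ for some $c>0$.
\item[(ii)] For every closed connected manifold with uniform design and every $\alpha>1/2$, there is a fixed prior satisfying Assumption \ref{a:ker}, with $\lambda_j\asymp j^{-p}$, for which contraction at rate $\eps_n$ fails for every $f_0$ whenever $m=o(m_n\log n/\log\log n)$.
\end{enumerate}
\end{theorem}

If the population eigenvalues are spread regularly, the loss is only a constant factor, which we can compute. Let $\mathrm B$ be the Beta function, let $Z$ have the $\operatorname{Beta}(\frac12+\frac1p,\frac12)$ law, and set
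\[
\kappa=\frac1\pi\,\mathrm B\Big(\frac12+\frac1p,\frac12\Big),\qquad \Psi(y)=\PP\big(Z\le(\kappa/y)^p\big).
\]

\begin{theorem}[Limiting variance under a Weyl law]\label{t:weyl}
Let Assumptions \ref{a:data}--\ref{a:reg} hold for a fixed kernel with $\lambda_j=c_0j^{-p}(1+O(j^{-\rho}))$, where $c_0,\rho>0$. If $m/m_n\to\theta\in(0,\infty)$, then $\Pi_m$ contracts at rate $\eps_n$. With $s(y)=c_0y^{-p}$, we have in probability
\[
\frac{V_m}{\eps_n^2}\longrightarrow\int_0^\infty\frac{\sigma^2s(y)}{s(y)+\sigma^2}\,dy+\int_0^\infty\big(1-\Psi(y/\theta)\big)\frac{s(y)^2}{s(y)+\sigma^2}\,dy .
\]
\end{theorem}

The first integral is the variance of the exact posterior, and the second is the computational uncertainty. The proof shows that $\Psi(y)$ is the fraction of the eigenvectors with index near $ym$ that $\Kr_m$ has captured.

Bounds for Krylov methods in terms of the smallest gap are given in \cite{MMM24}, where the gap is secured by adding a random perturbation to the matrix. Theorem \ref{t:gap} shows that the random design already does this. The potential theory behind Theorem \ref{t:weyl} is due to Rakhmanov \cite{Rak96}. It was applied to Lanczos and CG iterations in \cite{Kui00,BK01}, under an assumed separation of the eigenvalues. Here the separation is proved.

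\section{Two examples}\label{sec:ex}

\subsection{Example 1: The sphere}

Let $\X=\mathbb S^d$ with the uniform law, and let $\Delta\ge0$ be the Laplace--Beltrami operator. Its eigenvalues $r(r+d-1)$ have multiplicities of order $r^{d-1}$.

\begin{corollary}[Heat kernel]
Fix $d$ and $\eps,\omega,\gamma>0$. There is $C$ such that, for $L_k=e^{-t\Delta}$ with $n^{-2/d+\eps}\le t\le1$, we have $\gap(\omega)\ge n^{-C}$ with probability at least $1-Cn^{-\gamma}$.
\end{corollary}

\begin{proof}
Since $\sup_{\nu\ge0}(1+\nu)^{b/2}e^{-t\nu}\le C_bt^{-b/2}$, the kernel $t^{b/2}k$ satisfies Assumption \ref{a:ker} uniformly in $t$. For large $b$ we have $t^{b/2}n^{-\omega}\ge n^{-(b-2)/d}$. Apply Theorem \ref{t:gap}.
\end{proof}

For the Mat\'ern prior $L_k=(1+\Delta)^{-\alpha-d/2}$ with $\alpha>1/2$, Assumption \ref{a:ker} is immediate. Assumption \ref{a:reg} holds for $f_0\in H^\alpha$, by truncating its expansion at index $m_n$. The spherical harmonics of degree at most $r$ span a space of dimension $2r^d/d!+O(r^{d-1})$, so Theorem \ref{t:weyl} applies with $\rho=1/d$. Thus multiplicities of order $j^{1-1/d}$ at index $j$ do not affect the limiting variance.

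\subsection{Example 2: Wavelet priors}

Let $\X=[0,1]$ with the uniform law and $\alpha>1/2$. Take the wavelet basis of \cite{CDV93}, with regularity larger than $b=2\alpha+1$. It has $2^{r_0}$ scaling functions and $2^r$ wavelets at each level $r\ge r_0$. Give the scaling functions prior variance one, and give level $r$ the variance $\mu_r=2^{-r(2\alpha+1)}$. The wavelet characterization of Sobolev norms gives Assumption \ref{a:ker}, and Assumption \ref{a:reg} for $f_0\in H^\alpha$. The multiplicity at index $j$ is now of order $j$.

\begin{theorem}[Wavelet priors]\label{t:wav}
Let $f_0\in H^\alpha$.
\begin{enumerate}
\item[(i)] $\Pi_m$ contracts at rate $\eps_n$ if and only if $\liminf_n m/(m_n\sqrt{\log n})>0$.
\item[(ii)] If the prior is truncated after level $R=\lceil\log_2m_n\rceil$ and $m>2^{R+1}$, then $\Pi_m$ equals the exact posterior with probability tending to one.
\end{enumerate}
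\end{theorem}

So the levels beyond $R$, which do not affect the rate of the exact posterior, slow CG down by an unbounded factor.

\section{Proofs of the probabilistic estimates}\label{sec:prob}

Assumptions \ref{a:data} and \ref{a:ker} hold throughout this section. Let $E_l$ be the span of the $\phi_j$ with $|\lambda_j|\ge2^{-lb}$, for $l\ge0$. Let $J_l$ be the set of indices that first appear in $E_l$. Then $|\lambda_j|\le C2^{-lb}$ on $J_l$. Fix $0<\beta<\min(1,b-d-1)$.

\begin{lemma}[Local Weyl laws]\label{l:weyl}
For $f\in E_l$ and $s\in\{0,\beta,1,1+\beta\}$,
\begin{equation}\label{e:bern}
\|f\|_{H^b}\le C2^{lb}\|f\|_{L^2},\quad\|\nabla f\|_{L^2}\le C2^l\|f\|_{L^2},\quad\|f\|_{C^s}\le C2^{l(s+d/2)}\|f\|_{L^2}.
\end{equation}
Moreover, $\dim E_l\le C2^{ld}$ and $\|k\|_{C^{1+\beta}(\X\times\X)}\le C$. If $k$ is positive semidefinite and $0<\mu\le1$, then
\begin{equation}\label{e:tail}
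\sup_x\sum_j(\lambda_j\wedge\mu)\phi_j(x)^2\le C\mu^{1-1/p},\qquad\sum_j(\hl_j\wedge\mu)\le C\mu^{1-1/p}.
\end{equation}
\end{lemma}

\begin{proof}
We have $f=L_kg$ with $\|g\|_{L^2}\le2^{lb}\|f\|_{L^2}$. This gives the first bound in \eqref{e:bern}, and the Gagliardo--Nirenberg inequalities give the others.

Testing against unit vectors, the map $x\mapsto(\phi_j(x))_{\phi_j\in E_l}$ has $C^s$ norm at most $C2^{l(s+d/2)}$. Integrating the square of the bound for $s=0$ bounds the dimension. The block $\sum_{j\in J_l}\lambda_j\phi_j(x)\phi_j(y)$ has $C^{1+\beta}$ norm at most $C2^{l(d+1+\beta-b)}$, which is summable. The sum of the blocks equals $k$ in $L^2$, hence everywhere.

Summing over the blocks also gives the first bound in \eqref{e:tail}. Splitting the expansion of $k$ at $\mu$ writes $K$ as a sum of two positive semidefinite matrices. One has rank at most $C\mu^{-1/p}$, and the other has trace at most $C\mu^{1-1/p}$. This gives the second bound.
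\end{proof}

Cover $\X$ by finitely many smoothly embedded copies of $[0,1]^d$, which we call charts. Divide each chart into cubes $Q$ of side $h$, where $1/h$ is an integer and $N=nh^d\asymp n^\eps$.

\begin{lemma}[Sampling]\label{l:samp}
Fix $\eps,c_1\in(0,1)$. With probability at least $1-C\exp(-n^c)$, the following hold.
\begin{enumerate}
\item[(i)] Each $Q$ contains at most $CN$ sample points, and they form a $c_1h$-net of $Q$.
\item[(ii)] For all $l\ge0$ and $f\in E_l$,
\[
\|f\|_n^2+4^{-l}\|\nabla f\|_n^2\le CB_l\|f\|_{L^2}^2,\qquad B_l=1+(l+1)(2^lh)^d.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from binomial tail bounds and a union bound over $O(n)$ subcubes.

For (ii) we use the matrix Chernoff bound \cite{Tro12}. If $W_i$ are independent positive semidefinite $D\times D$ matrices with $\|W_i\|\le R$, then $\PP(\|\sum W_i\|\ge x)\le D2^{-x/R}$ for $x\ge2e\|\sum\mathbb EW_i\|$. Let $W_i$ represent the form $f(X_i)^2+4^{-l}|\nabla f(X_i)|^2$ on $E_l$. Lemma \ref{l:weyl} gives $D,R\le C2^{ld}$ and $\|\mathbb EW_i\|\le C$. With $x=CnB_l$, the failure probability is at most $C2^{ld-(l+1)N}$. Sum over $l$.
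\end{proof}

For positive semidefinite $k$, let $S_n:\HH\to\R^n$ be the sampling operator. Put $\hS=S_n^*S_n/n$, $\Sigma=\mathbb E\hS$ and $\tau=\sigma^2/n$. Then $S_nS_n^*=nK$ and $\langle g,\Sigma g\rangle_\HH=\|g\|_{L^2}^2$. The non-zero eigenvalues of $\hS$ and $\Sigma$ are those of $K$ and $L_k$.

\begin{lemma}[The good event]\label{l:good}
Let $k$ be positive semidefinite, and fix $f_0\in L^2$ and $1<\omega<(b-1)/d$. The event $\mathcal E$ on which
\begin{gather}
\gap(\omega)\ge n^{-C},\label{e:E1}\\
\pm(\hS-\Sigma)\preceq n^{-c}(\Sigma+n^{-\omega}),\label{e:E2}\\
\|Y\|\le n,\qquad\min_j|\langle Y,\hv_j\rangle|\ge n^{-2}\label{e:E3}
\end{gather}
has probability tending to one.
\end{lemma}

\begin{proof}
Theorem \ref{t:gap}, whose proof does not use this lemma, gives \eqref{e:E1}. By \eqref{e:tail}, the vectors $z_i=(\Sigma+n^{-\omega})^{-1/2}k(X_i,\cdot)$ satisfy $\|z_i\|_\HH^2\le R=Cn^{\omega/p}$ and $\mathbb Ez_i\otimes z_i\preceq I$. The operator Bernstein inequality \cite{Tro15,Min17} gives, for $0<x\le1$,
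\[
\PP\Big(\Big\|\frac1n\sum_i(z_i\otimes z_i-\mathbb Ez_i\otimes z_i)\Big\|>x\Big)\le CR\exp(-cnx^2/R).
\]
Since $\omega<p$, this proves \eqref{e:E2}. Finally, $\mathbb E\|Y\|^2\le Cn$, and given the design each $\langle Y,\hv_j\rangle$ is Gaussian with variance $\sigma^2$. This gives \eqref{e:E3}.
\end{proof}

On $\mathcal E$, for large $n$, we have $\Sigma+\tau\preceq2(\hS+\tau)$. The min-max principle also gives
\begin{equation}\label{e:rel}
|\hl_j-\lambda_j|\le n^{-c}(\lambda_j+n^{-\omega}),\qquad\#\{j:\hl_j>\mu\}\le C\mu^{-1/p}\quad(n^{-\omega}\le\mu\le1).
\end{equation}

\section{Proofs of the gap bounds}\label{sec:gap}

\subsection{Collisions}

\begin{proof}[Proof of Proposition \ref{p:col}]
By scaling, assume $M=1$. The minor obtained by deleting row and column $i$ does not depend on $t$. For $t\in T$, Cauchy interlacing gives an eigenvalue $E$ of this minor between the two close eigenvalues. Hence $\|(K(t)-E)v\|\le\delta$.

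There are at most $2n$ choices of $E$ and of the sign of $v^\top K'(t)v$. Fix one choice, say with positive sign, and call the resulting set $T'$. Since
\[
v^\top K'v=2v_i(K'v)_i-v_i^2K'_{ii},
\]
we have $|v_i|\ge\eta/3$. For $t\in T'$, the vector $z_t=v/v_i$ therefore satisfies $\|z_t\|\le3/\eta$ and $z_t^\top K'(t)z_t\ge\eta$.

Let $s<t$ lie in $T'$, and put $D=K(t)-K(s)$. The $i$-th coordinate of $z_t-z_s$ vanishes, so $(z_t-z_s)^\top D(z_t-z_s)=0$. That is,
\begin{equation}\label{e:pol}
z_t^\top Dz_s=\tfrac12\big(z_t^\top Dz_t+z_s^\top Dz_s\big).
\end{equation}
The left-hand side equals $\langle(K(t)-E)z_t,z_s\rangle-\langle z_t,(K(s)-E)z_s\rangle$, so it is at most $18\delta/\eta^2$. By the H\"older bound on $K'$, the right-hand side is at least
\[
(t-s)\big(\eta-9\eta^{-2}(t-s)^\beta\big).
\]
Consequently, $t-s\le(\eta^3/18)^{1/\beta}$ forces $t-s\le36\delta/\eta^3$. Cover $[0,1]$ by at most $2(18/\eta^3)^{1/\beta}$ intervals of length $(\eta^3/18)^{1/\beta}$. Each of them meets $T'$ in a set of diameter at most $36\delta/\eta^3$.
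\end{proof}

\subsection{Smoothing kernels}

We need a variant of the sampling inequalities of \cite{NWW05}. At each point, either the function or its gradient is small, but we do not know which.

\begin{lemma}[Local inequality]\label{l:loc}
There are $c_1,C>0$, depending only on $b$ and $d$, such that for every cube $Q$ of side $h$, every finite $c_1h$-net $\mathcal Z\subset Q$ and every $g\in H^b(Q)$,
\[
\sup_Q|\nabla g|\le C\max_{z\in\mathcal Z}\min\big(|g(z)|/h,|\nabla g(z)|\big)+Ch^{b-1-d/2}|g|_{H^b(Q)}.
\]
Here $|\cdot|_{H^b(Q)}$ is the Sobolev--Slobodeckij seminorm.
\end{lemma}

\begin{proof}
By scaling, take $h=1$. The Bramble--Hilbert lemma \cite{DS80} and the Sobolev embedding give a polynomial $q$ of degree less than $b$ with $\|g-q\|_{C^1}\le C|g|_{H^b}$. It is therefore enough to treat a non-constant polynomial $q$.

A product of non-zero polynomials is non-zero. By compactness, $\|q\nabla q\|_\infty\ge c\|q\|_\infty\|\nabla q\|_\infty$. If $c_1$ is small, Markov's inequality for polynomials gives $z\in\mathcal Z$ with $|q\nabla q|(z)\ge\frac12\|q\nabla q\|_\infty$. At this point, $|\nabla q(z)|\ge c\|\nabla q\|_\infty$ and $|q(z)|\ge c\|q\|_\infty\ge c'\|\nabla q\|_\infty$.
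\end{proof}

\begin{proof}[Proof of Proposition \ref{p:tr}]
Choose $\eps$ so small that $N^3h^{2b-2}n^{2\omega}\to0$. This is possible because $\omega<(b-1)/d$. We work on the event of Lemma \ref{l:samp} and may assume that $n$ is large.

Let $Kv=\lambda v$ with $|\lambda|\ge n^{-\omega}$. Put $u=\sqrt n\,v$ and
\[
f=\frac1{n\lambda}\sum_iu_ik(\cdot,X_i)=\sum_{l\ge0}f_l,\qquad f_l=\frac1\lambda\sum_{j\in J_l}\lambda_j\langle\phi_j,u\rangle_n\phi_j .
\]
Then $f(X_i)=u_i$ and $\|u\|_n=1$. Differentiating the entries of $K$, including the diagonal, gives
\[
v^\top(\nabla_iK)v=\frac{2\lambda}n\,f(X_i)\nabla f(X_i).
\]
If $|f(X_i)|$ and $|\nabla f(X_i)|$ both exceed $h^2$ for some $i$, the first alternative holds. So assume that
\begin{equation}\label{e:flat}
\min(|f(X_i)|,|\nabla f(X_i)|)\le h^2\qquad\text{for all }i.
\end{equation}

By duality, Lemma \ref{l:samp}(ii) gives $\|f_l\|_{L^2}\le C2^{-lb}B_l^{1/2}/|\lambda|$. Write $f=g+e$ with $g=\sum_{2^lh\le1}f_l$. By \eqref{e:bern}, Lemma \ref{l:samp}(ii) and $b>d+1$,
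\begin{equation}\label{e:split}
\|g\|_{H^b}\le\frac{CN}{|\lambda|},\qquad\frac{\|e\|_n}h+\|\nabla e\|_n\le\frac C{|\lambda|}\sum_{2^lh>1}2^{l(1-b)}B_l\le\frac{CNh^{b-1}}{|\lambda|}.
\end{equation}
Here powers of $\log n$ have been bounded by $CN$.

At each sample point, \eqref{e:flat} implies $\min(|g|/h,|\nabla g|)\le h+|e|/h+|\nabla e|$. Apply Lemma \ref{l:loc} to $g$ on every cube of every chart, and bound each squared maximum by a sum. The squared seminorms of the cubes add up to at most $C\|g\|_{H^b}^2$. We obtain
\begin{align*}
S^2:=\sum_Qh^d\sup_Q|\nabla g|^2
&\le C\Big(h^2+N\big(h^{-2}\|e\|_n^2+\|\nabla e\|_n^2\big)+h^{2b-2}\|g\|_{H^b}^2\Big)\\
&\le C\big(h^2+N^3h^{2b-2}n^{2\omega}\big)=o(1).
\end{align*}
Since $\X$ is connected, the Poincar\'e inequality gives a constant $\bar g$ with $\|g-\bar g\|_{L^2}\le CS$. By Lemma \ref{l:samp}(i),
\[
\|g-\bar g\|_n^2\le C\sum_Qh^d\sup_Q|g-\bar g|^2\le C\big(\|g-\bar g\|_{L^2}^2+h^2S^2\big)=o(1).
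\]
Together with \eqref{e:split}, this gives $\dist(v,\R\mathbf 1)\le\|f-\bar g\|_n=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gap}]
Two orthonormal vectors cannot both be within $1/2$ of the same line. Suppose that $\gap(\omega)\le\delta$ and that the event of Proposition \ref{p:tr} holds. Then one of the two eigenvectors satisfies $|v^\top(\partial K)v|\ge cn^{-C}$, where $\partial$ is the derivative in one coordinate of some $X_i$ in some chart.

There are $O(n)$ choices of the index, the chart and the coordinate. Fix one, and freeze all other variables. By Lemma \ref{l:weyl}, Proposition \ref{p:col} applies with $M=C$ and $\eta=cn^{-C}$. The density of $X_i$ in the chart is bounded, so by Fubini's theorem this choice has probability at most $Cn^C\delta$. A union bound completes the proof.
\end{proof}

\subsection{Mat\'ern kernels and growing dimension}

In these cases we obtain transversality by dilating the whole sample.

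\begin{proof}[Proof of Theorem \ref{t:mat}]
The function $k_0$ is smooth away from the origin. On bounded sets it satisfies $|\nabla^jk_0(x)|\le C|x|^{(\alpha\wedge1)-j}$ for $j=1,2$. Its space $\HH$ is $H^{\alpha+d/2}([0,1]^d)$, with an equivalent norm. For distinct points, $K$ is positive definite and differentiable.

We claim that there are $c>0$ and a weak neighborhood $\mathcal U$ of $\PP^X$ with the following property. If the points are distinct and $\PP_n\in\mathcal U$, then every unit eigenvector $v$ with eigenvalue $\lambda$ and $\dist(v,\R\mathbf 1)>1/2$ satisfies
\begin{equation}\label{e:claim}
\sum_i|v^\top(\nabla_iK)v|\ge c\lambda.
\end{equation}
Suppose not. Then there is a sequence of configurations with $\PP_n\to\PP^X$ weakly, and of such eigenvectors, for which the left-hand side is $o(\lambda)$. The squared Hilbert--Schmidt norm of $\hS-\Sigma$ equals $\iint k^2\,d(\PP_n-\PP^X)^{\otimes2}$, which tends to zero. The function
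\[
F=(n\lambda)^{-1/2}\sum_iv_ik(\cdot,X_i)
\]
is a unit eigenvector of $\hS$. After passing to a subsequence, $\lambda\to\lambda_\infty\ge0$.

\emph{Case $\lambda_\infty=0$.} Here $\langle F,\Sigma F\rangle_\HH\to0$. Since $\Sigma$ is injective, $F\to0$ weakly in $\HH$. Put $\chi(\xi)=(n\lambda)^{-1/2}\sum_jv_je^{i\xi\cdot X_j}$. This is the pairing of $F$ with the smooth function $x\mapsto e^{i\xi\cdot x}$. Hence $\chi\to0$ pointwise and boundedly on compact sets, while $\int a|\chi|^2=1$.

The spectral density of $x\cdot\nabla k_0(x)$ is $-(d+\xi\cdot\nabla)a(\xi)$. Therefore
\[
\frac1\lambda\sum_iX_i\cdot v^\top(\nabla_iK)v=\int\Big(2\alpha-\frac{2\alpha+d}{1+|\xi|^2}\Big)a(\xi)|\chi(\xi)|^2\,d\xi\longrightarrow2\alpha,
\]
which is a contradiction.

\emph{Case $\lambda_\infty>0$.} The function $f=F/\sqrt\lambda$ satisfies $f(X_i)=\sqrt n\,v_i$. Since $\Sigma$ is compact, a subsequence of $f$ converges in $\HH$, hence uniformly, to some $\phi$ with $L_k\phi=\lambda_\infty\phi$. As $\nabla k_0$ is locally integrable, $\phi$ is $C^1$.

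For a smooth vector field $w$, the kernel $k^w(x,y)=(w(x)-w(y))\cdot\nabla k_0(x-y)$ is continuous and vanishes on the diagonal. Thus
\[
\sum_iw(X_i)\cdot v^\top(\nabla_iK)v=\iint k^w(x,y)f(x)f(y)\,d\PP_n^{\otimes2}\longrightarrow2\lambda_\infty\int w\cdot\phi\nabla\phi\,d\PP^X.
\]
The limit vanishes for every $w$, so $\phi$ is constant. Then $\dist(v,\R\mathbf 1)\to0$, again a contradiction. This proves \eqref{e:claim}.

By Hoeffding's inequality, $\PP_n\in\mathcal U$ with probability at least $1-Ce^{-cn}$. With probability at least $1-Cn^{-\gamma}$, all points are at least $\varrho=n^{-\gamma-2}$ apart. We work on both events. Let $\vartheta$ be a smooth even function that equals one near zero and is supported in the ball of radius $1/2$. For any unit eigenvector $v$, the function $g=\sum_iv_i\vartheta((\cdot-X_i)/\varrho)$ satisfies $\|g\|_\HH\le C\varrho^{-C}$ and $(n\lambda)^{1/2}\langle F,g\rangle_\HH=1$. Hence all eigenvalues are at least $cn^{-C}$.

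Now \eqref{e:claim} gives the alternative of Proposition \ref{p:tr} for all eigenvectors. Replace $k_0(x)$ by $k_0(x)+\vartheta(x/\varrho)(k_0(0)-k_0(x))$. This changes neither $K$ nor its derivatives on our event, and the new kernel has $C^2$ norm at most $C\varrho^{-2}$. We conclude as for Theorem \ref{t:gap}, with $\beta=1$ and $M=Cn^C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:hd}]
With probability at least $1-Cn^{-\gamma}$, all coordinates of all $Z_i$ are bounded by $C\sqrt{\log n}$. On this box, $|\langle X_i,X_j\rangle|\le C\log n$. For the dot product kernel, the first two derivatives of $K$ in any coordinate are then at most $Cn^C$.

Given two eigenvalues above $n^{-\omega}$, choose a unit vector $v\perp\mathbf 1$ in the span of their eigenvectors. The matrices $G_l=(\langle X_i,X_j\rangle^l)_{i,j}$ are positive semidefinite, and $v^\top G_0v=0$. By Euler's identity,
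\[
\sum_iX_i\cdot v^\top(\nabla_iK)v=\frac2n\sum_{l\ge1}la_l\,v^\top G_lv\ge2v^\top Kv\ge2n^{-\omega}.
\]
So one of the $nd$ coordinate derivatives satisfies $|v^\top(\partial K)v|\ge cn^{-C}$. Apply Proposition \ref{p:col} to this coordinate, rescaled to $[0,1]$, and take a union bound.

For $k(x,y)=|x-y|$ and an eigenvector $v$, the same sum equals the eigenvalue. With probability at least $1-Cn^{-\gamma}$ the points are $n^{-C}$ apart. We smooth the kernel near the diagonal as in the previous proof and conclude in the same way.
\end{proof}

\section{Krylov spaces and posterior spread}\label{sec:kry}

From now on we work on the event $\mathcal E$ of Lemma \ref{l:good}, with $n$ large. The matrix $A_m^+A$ is the projection onto $\Kr_m$ that is orthogonal for the inner product given by $A$. Hence
\begin{equation}\label{e:var}
x^\top(A^{-1}-A_m^+)x=\min_{z\in\Kr_m}\|A^{1/2}(A^{-1}x-z)\|^2\le x^\top A^{-1}x .
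\end{equation}
Put $G=\int k_xk_x^\top\,\PP^X(dx)=S_n\Sigma S_n^*$. By \eqref{e:E2},
\begin{equation}\label{e:G}
\pm(G-nK^2)\preceq2n^{-c}KA,\qquad G\preceq2KA.
\end{equation}
Let $\bar f$ and $V$ be the mean and the integrated variance of the exact posterior. Then
\begin{equation}\label{e:V}
V=\tau\tr\big(\Sigma(\hS+\tau)^{-1}\big),\qquad V_m=V+\tr\big(G(A^{-1}-A_m^+)\big).
\end{equation}

We say that a polynomial $q$ \emph{isolates} the index $i$ if $\deg q<m$, $q(\hl_i)=1$, and $|q(\hl_j)|\le n^{-10}$ for all $j\ne i$. In this case \eqref{e:E3} gives $\dist(\hv_i,\Kr_m)\le n^{-7}$. Isolating polynomials are the classical tool in the analysis of Lanczos iterations \cite{Saa80}.

\begin{lemma}[Upper bound]\label{l:up}
Let Assumptions \ref{a:data}--\ref{a:reg} hold and let $m\ge cm_n$. Suppose that, for some constant $B$, every index $i$ with $\hl_i>B/n$ is isolated by some polynomial. Then $\tr(KA(A^{-1}-A_m^+))=O(\eps_n^2)$, and $\Pi_m$ contracts at rate $\eps_n$.
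\end{lemma}

\begin{proof}
Compute the trace in the basis $\hv_i$ and use \eqref{e:var}. An isolated index contributes at most $Cn^{-14}$, and every index contributes at most $\hl_i$. Since $n^{1/p-1}=\eps_n^2$, the first claim follows from \eqref{e:tail}. Also $V\le2\sum_j(\lambda_j\wedge\tau)=O(\eps_n^2)$. By \eqref{e:G} and \eqref{e:V}, $V_m=O(\eps_n^2)$.

Next, \eqref{e:var} and \eqref{e:G} show that
\[
\|\bar f_m-\bar f\|_{L^2}^2\le C\|q(K)A^{-1/2}Y\|^2
\]
for every polynomial $q$ with $\deg q\le m$ and $q(-\tau)=1$. By \eqref{e:rel}, we can choose $\mu=B'/n$ so that at most $m/2$ eigenvalues exceed $\mu$. Take
\[
q(x)=\Big(\frac{\mu-x}{\mu+\tau}\Big)^{\lfloor m/2\rfloor}\prod_{\hl_j>\mu}\frac{\hl_j-x}{\hl_j+\tau}.
\]
Then $\|q(K)\|\le e^{-cm}$, so $\|\bar f_m-\bar f\|_{L^2}=o(\eps_n)$.

Finally, for $g$ as in Assumption \ref{a:reg},
\[
\bar f-g=(\hS+\tau)^{-1}\big(n^{-1}S_n^*(Y-S_ng)-\tau g\big).
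\]
Using $\Sigma\preceq2(\hS+\tau)$, we get
\[
\|\bar f-g\|_{L^2}^2\le C\Big(\|f_0-g\|_n^2+\tau\|g\|_\HH^2+n^{-1}\xi^\top K(K+\tau)^{-1}\xi\Big).
\]
By \eqref{e:tail}, the right-hand side has expectation $O(\eps_n^2)$. Thus $\int\|f-f_0\|_{L^2}^2\,d\Pi_m=\|\bar f_m-f_0\|_{L^2}^2+V_m$ is $O(\eps_n^2)$ in probability. Markov's inequality gives contraction.
\end{proof}

The lower bound uses both concentration and separation. Concentration makes a block narrow. Separation of the other eigenvalues limits how fast a polynomial can vary on that block.

\begin{lemma}[Lower bound]\label{l:low}
Let $1/n\le\mu\le1$, and suppose that $\ell$ eigenvalues of $K$ lie within $n^{-c}\mu$ of $\mu$. Suppose that there are $m$ eigenvalues in $[n^{-\omega},2\mu]$, called nodes, such that each node has at most $N_0$ other nodes within distance $\mu e^{-D}$, where $D\ge1$. If
\[
mD+(N_0+1)\log n=o(\ell\log n),
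\]
then $V_m\ge\ell\mu/5$ for large $n$.
\end{lemma}

\begin{proof}
Let $q(K)Y$ be a unit vector, with $\deg q<m$. By \eqref{e:E3}, $|q|\le n^2$ at the nodes. Lagrange interpolation and \eqref{e:E1} give, on the complex disc $|z-\mu|\le\mu$,
\[
|q(z)|\le mn^2(2e^D)^mn^{CN_0}=\exp(o(\ell\log n)).
\]
Let $\tilde q$ be the Taylor polynomial of $q$ at $\mu$ of degree less than $\lfloor\ell/2\rfloor$. By Cauchy's estimates, at the $\ell$ eigenvalues near $\mu$,
\[
|q-\tilde q|\le2\exp(o(\ell\log n))\,n^{-c\lfloor\ell/2\rfloor}\le n^{-11}.
\]
Let $U$ consist of the vectors in the span of these $\ell$ eigenvectors that are orthogonal to $\Kr_{\lfloor\ell/2\rfloor}$. Then $\dim U\ge\ell/2$. For $u\in U$,
\[
|\langle u,q(K)Y\rangle|=|\langle u,(q-\tilde q)(K)Y\rangle|\le n^{-10}\|u\|.
\]
Hence $\|P_mu\|\le n^{-10}\|u\|$.

The operator $\Gamma=I-S_n^*A_m^+S_n$ satisfies $0\preceq\Gamma\preceq I$, so $V_m=\tr(\Sigma\Gamma)\ge\tr(\Gamma\Sigma\Gamma)$. The map $S_n$ sends the span of the $\ell$ eigenfunctions of $\hS$ bijectively onto the span of the $\ell$ eigenvectors of $K$. Let $g$ be a unit vector in the preimage of $U$. Then $\|g-\Gamma g\|_\HH\le Cn^{-9}$, and $\langle g,\Sigma g\rangle_\HH\ge\mu/2$ by \eqref{e:E2}. Summing over an orthonormal basis of the preimage gives $V_m\ge\frac\ell2(\frac\mu2-Cn^{-9})$.
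\end{proof}

A large variance excludes contraction, as follows. If $W$ is Gaussian with arbitrary mean and covariance eigenvalues $\gamma_j$, then
\[
\PP(\|W\|^2\le x)\le e^{1/2}\,\mathbb Ee^{-\|W\|^2/(2x)}\le e^{1/2}\prod_j(1+\gamma_j/x)^{-1/2}.
\]
Therefore
\begin{equation}\label{e:ball}
\Pi_m(\|f-f_0\|_{L^2}\le M\eps_n)\le M(e\,\eps_n^2/V_m)^{1/2}.
\end{equation}
Suppose that for every $B$ we have $V_m\ge B\eps_n^2$ on $\mathcal E$ along some subsequence. Then \eqref{e:ball} and a diagonal choice of $M_n$ show that contraction at rate $\eps_n$ fails.

\section{Proofs of the results on posteriors}\label{sec:post}

\subsection{Arbitrary multiplicities and wavelets}

\begin{proof}[Proof of Theorem \ref{t:gen}]
(i) Let $\mu=B/n$. For $\hl_i>\mu$, take
\[
q(x)=\Big(\frac x{\hl_i}\Big)^{\lfloor m/2\rfloor}\prod_{j\ne i,\ \hl_j>\mu/\log n}\frac{\hl_j-x}{\hl_j-\hl_i}.
\]
By \eqref{e:rel}, the product has $O(m_n(\log n)^{1/p})=o(m)$ factors. On $[0,\mu/\log n]$, a factor with $\hl_j\le\mu/2$ has modulus at most one. There are at most $CB^{-1/p}m_n$ other factors, and each is at most $n^C$ by \eqref{e:E1}. Hence, at the eigenvalues that are not roots of $q$, other than $\hl_i$,
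\[
\log|q|\le-\lfloor m/2\rfloor\log\log n+CB^{-1/p}m_n\log n.
\]
For large $B$, $q$ isolates $i$. Apply Lemma \ref{l:up}.

(ii) Let $\phi_j$ be the Laplace--Beltrami eigenfunctions, ordered by increasing frequency, and let $\mathcal L=\{2^{2^a}:a\ge1\}$. Put $\lambda_j=\ell^{-p}$ if $\ell\le j<2\ell$ for some $\ell\in\mathcal L$, and $\lambda_j=j^{-p}$ otherwise. By Weyl's law, the operator maps $L^2$ boundedly into $H^b$. Its kernel is continuous by the argument of Lemma \ref{l:weyl}.

Fix $\zeta\in(0,1/2)$ and consider $n=\lfloor(\ell/\zeta)^p\rfloor$ for $\ell\in\mathcal L$. Then $\ell\sim\zeta m_n$. By \eqref{e:rel}, there is a block of $\ell$ eigenvalues around $\mu=\ell^{-p}$, as required in Lemma \ref{l:low}.

Let $M=\lceil m_n\rceil$ and $T=\lceil\log n\rceil$. Choose $m$ nodes, at most $\lceil m/T\rceil=o(\ell)$ of them from each of the index ranges $(2tM,(2t+1)M]$, $1\le t\le T$. These ranges lie between $2\ell$ and $\ell^2$. By \eqref{e:rel}, nodes from different ranges are at least $cM^{-p}T^{-p-1}$ apart. Thus Lemma \ref{l:low} applies with $N_0=o(\ell)$ and $D=O(\log\log n)$. It gives $V_m\ge c\zeta^{1-p}\eps_n^2$. Since $\zeta$ is arbitrary and $p>1$, contraction fails.
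\end{proof}

\begin{proof}[Proof of Theorem \ref{t:wav}]
Here $p=2\alpha+1>2$. By \eqref{e:rel}, for $r\le\log_2m_n+O(\sqrt{\log n})$ the empirical eigenvalues of level $r$ lie within $2n^{-c}\mu_r$ of $\mu_r$. They also exceed $n^{-\omega}$.

\emph{Sufficiency in (i).} Let $m\ge c_2m_n\sqrt{\log n}$. For a small $\zeta>0$, choose $r$ with $J=2^{r+1}\in(\zeta m_n/2,\zeta m_n]$. The indices $j\le J$ are those up to level $r$. Put
\[
Q(x)=\prod_{t=1}^T\Big(1-\frac x{\mu_{r+t}}\Big),\qquad T=\lfloor c_3\sqrt{\log n}\rfloor.
\]
At an eigenvalue of one of the levels $r+1,\dots,r+T$, we have $|Q|\le2n^{-c}2^{(p+1)T^2}\le1$ if $c_3$ is small. At the eigenvalues of later levels, all factors lie in $[0,1]$. For $i\le J$, the $t$-th factor of $Q(\hl_i)$ has modulus at least $2^t$, so $|Q(\hl_i)|\ge2^{T^2/2}$.

For $i\le J$, consider
\[
q(x)=\Big(\frac{Q(x)}{Q(\hl_i)}\Big)^{\lfloor m/(2T)\rfloor}\prod_{j\le J,\ j\ne i}\frac{\hl_j-x}{\hl_j-\hl_i}.
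\]
It has degree less than $m$. By \eqref{e:E1}, $\log|q(\hl_j)|\le-cmT+C\zeta m_n\log n$ for $j>J$. For small $\zeta$, $q$ isolates $i$, and Lemma \ref{l:up} applies.

\emph{Necessity in (i).} Pass to a subsequence with $m=o(m_n\sqrt{\log n})$. Fix $\zeta\in(0,1/2)$, and use as the block the level $r$ with $\ell=2^r\in(\zeta m_n/2,\zeta m_n]$. Let $R=\lceil\log_2m_n\rceil$ and $T=\lceil\sqrt{\log n}\rceil$. Choose $m$ nodes, at most $\lceil m/T\rceil=o(\ell)$ of them from each of the levels $R+1,\dots,R+T$. Lemma \ref{l:low} applies with $\mu=\mu_r$, $N_0=o(\ell)$ and $D=O(\sqrt{\log n})$. It gives $V_m\ge c\zeta^{-2\alpha}\eps_n^2$, so contraction fails.

\emph{Part (ii).} On $\mathcal E$, the matrix $K$ has $2^{R+1}$ non-zero eigenvalues, and they are simple. By \eqref{e:E3} and interpolation, $\Kr_m$ contains the range of $K$. This range contains $k_x$, hence $A^{-1}k_x$, for every $x$. Therefore $A_m^+k_x=A^{-1}k_x$.
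\end{proof}

\subsection{The limiting variance}

\begin{proof}[Proof of Theorem \ref{t:weyl}]
\emph{Step 1: the leading eigenvectors.} Fix $M\ge1$. After decreasing $\rho$, \eqref{e:rel} gives $\hl_j=c_0j^{-p}(1+O(j^{-\rho}))$ for $j\le Mm$. With \eqref{e:E1}, it follows that for distinct $i,j\le Mm$ and large $n$,
\begin{equation}\label{e:sep}
|\hl_i-\hl_j|\ge\begin{cases}c\,|i^{-p}-j^{-p}|,&|i-j|\ge m^{1-\rho/2},\\ n^{-C},&\text{otherwise.}\end{cases}
\end{equation}
For $i\le\zeta m$, take
\[
q(x)=\Big(\frac x{\hl_i}\Big)^{\lfloor m/2\rfloor}\prod_{j\le4\zeta m,\ j\ne i}\frac{\hl_j-x}{\hl_j-\hl_i}.
\]
Evaluate $q$ at an eigenvalue of index larger than $4\zeta m$. The power is at most $2^{-\lfloor m/2\rfloor}$. By \eqref{e:sep}, the $j$-th factor is at most $C\zeta m/|i-j|$, except for $O(m^{1-\rho/2})$ factors that are at most $n^C$. The product is therefore at most $e^{C\zeta m+o(m)}$. So for a small fixed $\zeta<\kappa$, all $i\le\zeta m$ are isolated. Lemma \ref{l:up} gives contraction.

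\emph{Step 2: the captured fraction.} Put $\pi_j=\|P_m\hv_j\|^2$. We show that
\begin{equation}\label{e:prof}
\frac1m\sum_j\pi_j\delta_{j/m}\longrightarrow\Psi(y)\,dy\qquad\text{vaguely on }(0,\infty),
\end{equation}
along every sequence of outcomes in $\mathcal E$.

Let $x_j=\hl_j/(c_0m^{-p})$. For a set $S$ of $m$ indices, put
\[
\nu_S=\frac1m\sum_{j\in S}\delta_{x_j},\qquad I_S=-\frac1{m^2}\sum_{i,j\in S,\ i\ne j}\log|x_i-x_j|.
\]
Draw $S$ with probability proportional to $e^{-m^2I_S}\prod_{j\in S}\langle Y,\hv_j\rangle^2$. By the Cauchy--Binet and Vandermonde formulas, $\pi_j$ is the probability that $j\in S$. There are at most $n^m$ sets, and by \eqref{e:E3} the products lie in $[n^{-4m},n^{2m}]$. Hence, with probability tending to one, $I_S\le\min_{S'}I_{S'}+m^{-1/2}$. By Step 1, we may also assume that $S$ contains all $j\le\zeta m$.

Take any sequence of such sets. Since $x_j\le C(m/j)^p$ for $j\le m$, the measures $\nu_S$ are tight, and $\log(1+x)$ is uniformly integrable under them. Let $\nu$ be a limit point. Let $\varpi$ be the image of Lebesgue measure on $(0,\infty)$ under $y\mapsto y^{-p}$. Then $\nu\le\varpi$ on $(0,\infty)$, with equality on $(\zeta^{-p},\infty)$. Write $I(\nu)=-\iint\log|x-y|\,d\nu\,d\nu$. Truncating the logarithm shows that $I(\nu)\le\liminf I_S$ along the subsequence.

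Let $\mathsf a_t$ be the arcsine law on $[0,(\kappa t)^{-p}]$, and put $\nu_*=\int_0^1\mathsf a_t\,dt$. The substitution $u=(\kappa t/y)^p$ shows that the Lebesgue density of $\nu_*$ at $x=y^{-p}$ is
\[
\frac y{px}\cdot\frac1{\pi\kappa}\int_0^{1\wedge(\kappa/y)^p}u^{1/p-1/2}(1-u)^{-1/2}\,du=\frac y{px}\,\Psi(y).
\]
The density of $\varpi$ is $y/(px)$. Thus $\nu_*\le\varpi$, with equality on $[\kappa^{-p},\infty)$ and strict inequality of the densities below $\kappa^{-p}$. The logarithmic potential of an arcsine law is constant on its support and smaller outside. Hence $U_*(x)=-\int\log|x-y|\,\nu_*(dy)$ equals its finite maximum $u_*$ on $[0,\kappa^{-p}]$.

We claim that $\limsup\min_SI_S\le I(\nu_*)$. Move the mass of $\nu_*$ on $[0,\eta]$ to a uniform density on $[\kappa^{-p}/4,\kappa^{-p}/2]$. For small $\eta$, the resulting measure $\nu_\eta$ is still at most $\varpi$, and $I(\nu_\eta)\to I(\nu_*)$ as $\eta\to0$. Take $M>\eta^{-1/p}$. By choosing the appropriate number of indices in each small interval, we find sets $S$ of $m$ indices below $Mm$ with $\nu_S\to\nu_\eta$. By \eqref{e:sep},
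\[
\frac1{m^2}\sum_{i,j\le Mm,\ i\ne j}\log^2|x_i-x_j|=O(1).
\]
Uniform integrability gives $I_S\to I(\nu_\eta)$ for these sets, and the claim follows.

We conclude that $I(\nu)\le I(\nu_*)$. On the other hand,
\[
I(\nu)-I(\nu_*)=I(\nu-\nu_*)+2\int(U_*-u_*)\,d(\nu-\nu_*).
\]
The last integral is non-negative, because $\nu\le\varpi=\nu_*$ wherever $U_*<u_*$. The signed measure $\nu-\nu_*$ has compact support, total mass zero and parts of finite energy. Its energy is therefore positive unless it vanishes \cite[Lemma I.1.8]{ST97}. So $\nu=\nu_*$. Taking expectations over $S$ gives \eqref{e:prof}.

\emph{Step 3: the variance.} By \eqref{e:E2} and \eqref{e:V}, $V=(1+o(1))\sum_j\tau\lambda_j/(\lambda_j+\tau)$. Since $n\lambda_j\sim s(j/m_n)$ and $\eps_n^2=m_n/n$, this Riemann sum gives the first integral. By \eqref{e:G}, \eqref{e:V} and Lemma \ref{l:up},
\[
V_m-V=\sum_jn\hl_j^2\,\hv_j^\top(A^{-1}-A_m^+)\hv_j+o(\eps_n^2).
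\]
The indices $j\le\zeta m$ contribute $o(\eps_n^2)$ by Step 1. Those with $j>Mm$ contribute $O(M^{-p}\eps_n^2)$ by \eqref{e:tail} and \eqref{e:var}.

For the remaining indices, note that $AA_m^+-P_m=(I-P_m)AA_m^+$ has rank at most one, because $A\Kr_m\subset\Kr_{m+1}$. So $A_m^+-A^{-1}P_m$ has rank at most one and norm at most $2/\sigma^2$. As $n\hl_j^2=O(1/n)$ in this range, these indices contribute
\[
\sum_{\zeta m<j\le Mm}\frac{n\hl_j^2}{n\hl_j+\sigma^2}(1-\pi_j)+O(1/n).
\]
Apply \eqref{e:prof}, recall that $\Psi=1$ on $(0,\zeta]$, and let $M\to\infty$.
\end{proof}

\end{document}
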